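# Truncated Product Weighting

Claude

*Autonomous unpublished manuscript*

### Finite-Sample Minimax Rates for Linear Effects of Multivalued Treatments in Fine Strata Under Limited Overlap

**Abstract.** Karapakula (2023) stabilizes a contrast among several treatments by multiplying through by the product of their propensity scores, although the smallest score would suffice when the scores are known. I determine how far the product can be improved in fine strata. Consider a contrast of $q$ arms that is common to all strata, with bounded outcomes, unconfounded assignment, and stratum sizes that are bounded and at least $q$. If the scores are known only up to a fixed relative error, however small, then uniformly consistent estimation is possible exactly when the sum of the products over strata diverges. As that error shrinks, the optimal rate passes through intermediate regimes governed by the product of the $r$ smallest scores. These facts follow from a general theorem for finitely many arms whose means are linear in a parameter, up to stratum effects in a known subspace. Given bounds on the stratum effects and on the score errors, the theorem finds the minimax risk in every seminorm, for arbitrary stratum sizes and arbitrarily weak overlap. Its constants depend only on the number of arms, the parameter dimension and the subspace. A single "Truncated Product Weighting" (TPW) estimator attains the bound.

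## 1 Introduction

Inverse probability weights become unstable when a treatment is rare in part of the population. The "Stable Probability Weighting" (SPW) principle of Karapakula (2023) responds by clearing the denominators from the estimating equation. For a contrast among several arms, Theorem 4.11 of that paper uses a multiplier no larger than a constant times the *product* of their propensity scores. This looks wasteful. The *smallest* score already makes the residual bounded, and the harmonic-mean weights of Li and Li (2019) are of that order. With three arms of probability $0.01$ each, the two choices differ by a factor of ten thousand. For unknown scores that vary across fine strata, Theorem 5.4 of the same paper gives an exactly unbiased equation, but only for a pair of arms.

In this paper, I show that the product and the minimum are the two ends of a sequence of optimal weights. Suppose that outcomes are bounded, assignment is unconfounded within strata, and a contrast of $q$ arms has the same value in all strata. Suppose also that the log propensity scores are known to within $\delta\le1$. The minimax absolute error is then of order

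$$
\min\Big\{1,\ \ \min_{1\le r<q}\big(\delta^r+I_r^{-1/2}\big),\ \ I_q^{-1/2}\Big\}.\tag{1.1}
$$

When stratum sizes are bounded and at least $q$, the information $I_r$ is of the order of the sum, over strata, of the product of the $r$ smallest scores in the contrast. The minimum therefore measures the information when $\delta=0$, and the product measures it for every fixed $\delta>0$. If strata have at most $N<q$ units, an error of order at least $\delta^N$ remains however many strata are observed.

In Section 2, I set up a more general model. It allows linearly heterogeneous effects, any subspace of stratum effects, and a working outcome model. Section 3 treats one contrast with a simple estimator that discards every stratum in which an arm is missing. Section 4 develops TPW, which uses incomplete strata at the price of a controlled bias. Section 5 contains the main result, a matching lower bound for every design. One consequence concerns models that include stratum intercepts and have at least two units per stratum. Exact knowledge of the scores never improves the rate if the intercepts are the only stratum effects. In every larger model that still restricts some contrast, it can decide whether consistent estimation is possible.

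The model is a version of the random coefficient panel model of Chamberlain (1992). Within-stratum estimators, and their need for enough variation inside each stratum, are familiar from that literature (see also Graham and Powell, 2012). Robins and Ritov (1997) show that known scores can be essential when covariates are very rich. For binary treatments under strict overlap, Zeng, Balakrishnan, Han and Kennedy (2024) show that effect homogeneity improves rates with many discrete covariate values. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) prove that a product of two nuisance errors is unavoidable without further structure. The case of one unit per stratum below is an analogue of their results. I know of no earlier result that gives the intermediate regimes in (1.1), or the minimax risk for all designs in this model.

Several of my tools are borrowed. Removing bias with U-statistics follows Robins, Li, Tchetgen and van der Vaart (2008). Related within-group constructions appear in Lee and Weidner (2021), who also use a reference score, and in Bonhomme, Jochmans and Weidner (2024). Expressing risk through a convex set follows Donoho (1994), and the final estimation step resembles that of Juditsky and Nemirovski (2020). Lower bounds from mixtures with matching moments are standard (Lepski, Nemirovski and Spokoiny, 1999; Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009). The new ingredient is a pair of mixtures that satisfy the linear restrictions exactly and agree on all sufficiently likely assignments, even when the arms have very different frequencies.

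## 2 Stratified Observational Setup and Parameters of Interest

Let $\mathbb W=\{1,\dots,L\}$ be the set of arms. There are $K$ fixed strata, and stratum $k$ contains $N_k\ge1$ units. Unit $i$ has a random treatment $W_i$, potential outcomes $(Y^*_{w,i})_{w\in\mathbb W}$, and observed outcome $Y_i=Y^*_{W_i,i}$.

**Assumption 2.1 (Unconfoundedness and Bounded Outcomes).** Units are independent, $W_i$ is independent of $(Y^*_{w,i})_w$, and $|Y^*_{w,i}|\le2$. For $i$ in stratum $k$, $\mathbb P\{W_i=w\}=\lambda_{w,k}$ and $\mathbb E[Y^*_{w,i}]=\mu_{w,k}$.

**Assumption 2.2 (Linearity up to Stratum Effects).** For known $L\times d$ matrices $Z_k$, a known subspace $\mathcal N\subseteq\mathbb R^L$ and known $\Delta_k\in[0,1]$,

$$
\mu_k=Z_k\beta+\alpha_k,\qquad \alpha_k\in\mathcal N,\qquad\|\alpha_k\|_\infty\le\Delta_k .
$$

The parameter $\beta$ lies in $\mathbb B=\{b\in\mathbb R^d:\max_k\|Z_kb\|_\infty\le1\}$. The stacked matrix of the $Z_k$ has rank $d$, so $\mathbb B$ is compact.

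**Assumption 2.3 (Working Propensity Scores).** For known probability vectors $\varphi_k$ with positive entries and known $\delta_k\in[0,1]$, $\ |\log(\lambda_{w,k}/\varphi_{w,k})|\le\delta_k$ for all $w$.

Assumption 2.3 specifies the kind of set that Karapakula (2023, Section 5) calls $\Lambda$. The scores may be arbitrarily small. Outcomes may be measured as deviations from a fixed working model, in which case $\Delta_k$ describes its accuracy.

I call $(N_k,Z_k,\varphi_k,\Delta_k,\delta_k)_{k\le K}$ the *design* and write $\mathcal P$ for the set of laws satisfying Assumptions 2.1–2.3. The symbol $C$, and the constants in $\lesssim$ and $\asymp$, depend only on $(L,d,\mathcal N)$. I do not try to optimize them.

**Example 2.1.** With $\mathcal N=\{0\}$ and $Z_k$ the identity, all means are common to the strata, as in Section 5 of Karapakula (2023). The choice $\mathcal N=\mathrm{span}(\mathbf 1)$ allows stratum intercepts. Adding a vector of doses to $\mathcal N$ allows stratum slopes. The choice $\mathcal N=\kappa^\perp$ restricts only the contrast $\kappa'\mu_k$.

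**Definition 2.1 (Circuit).** A circuit $D\subseteq\mathbb W$ is a minimal nonempty support of a vector in $\mathcal N^\perp$. Fix such a vector $\kappa^D$ with $\|\kappa^D\|_1=1$.

A circuit is thus a minimal set of arms from which the stratum effects can be differenced out. The next fact is standard linear algebra.

**Lemma 2.1.** Let $v\in\mathbb R^L$ and $S\subseteq\mathbb W$. If $\kappa^{D\prime}v=0$ for every circuit $D\subseteq S$, then some $z\in\mathcal N$ equals $v$ on $S$ and has $\|z\|_\infty\le C\|v\|_\infty$.

*Proof.* The support of a nonzero vector in $\mathcal N^\perp$ contains a circuit $D$, and subtracting a multiple of $\kappa^D$ shrinks that support. By induction, $v$ is orthogonal to every vector of $\mathcal N^\perp$ supported in $S$. These vectors form the orthogonal complement, in $\mathbb R^S$, of the restriction of $\mathcal N$ to $S$. Hence $z$ exists. Fixing a linear right inverse of the restriction map for each of the finitely many $S$ gives the bound. ∎

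**Definition 2.2 (Comparisons, Information and Bias Allowances).** Let $\rho_{w,k}=N_k\varphi_{w,k}$. A *comparison* $j$ has a vector $\kappa^j$, an information $I_{k,j}$ and a bias allowance $B_{k,j}$. There are two kinds.

- For an arm $w$, the *order-zero* comparison $j=w$ has $\kappa^j=\mathbf e_w$, the $w$th unit vector, with $I_{k,j}=\rho_{w,k}$ and $B_{k,j}=\Delta_k$.
- For a circuit $D$ and an order $1\le r\le|D|$, the comparison $j=(D,r)$ has $\kappa^j=\kappa^D$ and

$$
I_{k,j}=\mathbb I\{N_k\ge r\}\,\rho_{(1)}\prod_{s=2}^r\min\{1,\rho_{(s)}\},\qquad B_{k,j}=\Delta_k\delta_k^r\,\mathbb I\{r<|D|\},
$$

where $\rho_{(1)}\le\rho_{(2)}\le\cdots$ are the values $(\rho_{w,k})_{w\in D}$. A comparison $(D,r)$ is *truncated* if $r<|D|$.

**Definition 2.3 (Resolution Set).** Let

$$
\Phi_k(t)=\sum_jI_{k,j}\big(|\kappa^{j\prime}t|-B_{k,j}\big)_+^2,\qquad
\mathcal R=\Big\{b\in\mathbb B:\sum_k\Phi_k(Z_kb)\le1\Big\}.
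$$

The set $\mathcal R$ is convex and symmetric, and it is determined by the design. Theorem 5.1 shows that the minimax risk for $\beta$ is of the order of its radius.

## 3 Product Weighting for a Single Contrast

The main question already arises in the following simple setting.

**Assumption 3.1 (One Common Contrast).** For a vector $\kappa$ with $\|\kappa\|_1=1$ and support $D$ of size $q$, let $\mathcal N=\kappa^\perp$, $d=1$, $Z_k=\mathrm{sgn}(\kappa)$, $\Delta_k=1$ and $\delta_k=\delta$.

Here $\beta=\kappa'\mu_k$ for every $k$, and $D$ is the only circuit. The model contains every array of means in $[-1/2,1/2]$ with a common contrast. Write $I_r=\sum_kI_{k,(D,r)}$.

Let $n_{w,k}$ and $\bar Y_{w,k}$ be the count and the mean outcome of arm $w$ in stratum $k$. The residual

$$
\Big(\prod_{w\in D}n_{w,k}\Big)\Big(\sum_{w\in D}\kappa_w\bar Y_{w,k}-b\Big),\tag{3.1}
$$

taken to be zero if an arm is missing, has expectation $N_k(N_k-1)\cdots(N_k-q+1)\,(\beta-b)\prod_{w\in D}\lambda_{w,k}$. It is the $q$-arm counterpart of the pairwise equation of Karapakula (2023). Rescaling it gives an estimator that does not use the working scores.

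**Proposition 3.1 (Risk of the Complete-Strata Estimator).** Let $M_k=\min_{w\in D}n_{w,k}$ and $M=\sum_kM_k$. Put $\widetilde\beta=M^{-1}\sum_kM_k\sum_{w\in D}\kappa_w\bar Y_{w,k}$, with $\widetilde\beta=0$ if $M=0$. Under Assumptions 2.1–2.3 and 3.1,

$$
\mathbb E|\widetilde\beta-\beta|\lesssim\min\{1,I_q^{-1/2}\}.
$$

*Proof.* Given treatments with $M>0$, the estimator is unbiased with variance at most $4/M$. Its risk is therefore at most $2\,\mathbb E\min\{1,M^{-1/2}\}$.

Deleting a unit lowers $M_k$ by at most one, and it does so for at most $LM_k$ units. The Efron–Stein inequality gives $\mathbb V[M]\le L\,\mathbb E[M]$, so $\mathbb P\{M<\mathbb E[M]/2\}\le4L/\mathbb E[M]$. It remains to show that $\mathbb E[M_k]\gtrsim I_{k,(D,q)}$ when $N_k\ge q$.

Give each arm in $D$ its own group of $\lfloor N_k/q\rfloor$ units. The numbers of units that receive their group's arm are independent binomials with means $b_w\gtrsim\rho_{w,k}$. By the Paley–Zygmund inequality, each exceeds $b_w/2$ with probability at least $\min\{1,b_w\}/8$. Hence

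$$
\mathbb E[M_k]\ge\max\{1,\min_wb_w/2\}\prod_{w\in D}\frac{\min\{1,b_w\}}8\gtrsim I_{k,(D,q)}.\qquad∎
$$

When several arms are rare, this estimator discards most observations on those arms. The next two sections find how much can be recovered from them.

## 4 Truncated Product Weighting for Estimation and Inference

### 4.1 Residuals of Every Order

The idea is to expand the product of the scores around the working scores and keep only the terms of low degree.

**Definition 4.1 (TPW: Truncated Product Weighting).** For a unit $i$ in stratum $k$, let

$$
U_{w,i}=\frac{\mathbb I\{W_i=w\}}{\varphi_{w,k}}-1,\qquad R_{w,i}(b)=\frac{\mathbb I\{W_i=w\}}{\varphi_{w,k}}\big(Y_i-(Z_kb)_w\big).
$$

For $S\subseteq\mathbb W\setminus\{w\}$ with $|S|<N_k$, let $T_{w,S}(b)$ be the average of $R_{w,i}(b)\prod_{s\in S}U_{s,i_s}$ over all choices of distinct units $i,(i_s)_{s\in S}$ in the stratum. The TPW residuals are $\Psi_{k,w}(b)=T_{w,\emptyset}(b)$ and, for $r\le N_k$,

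$$
\Psi_{k,(D,r)}(b)=\sum_{w\in D}\kappa^D_w\sum_{S\subseteq D\setminus\{w\},\ |S|<r}T_{w,S}(b).
$$

Under Assumption 3.1, order one gives an augmented SPW residual and order $q$ gives (3.1), each up to a scale factor. Comparisons with $I_{k,j}=0$ are omitted throughout this section.

**Proposition 4.1 (Moments of the TPW Residuals).** Under Assumptions 2.1–2.3, $\mathbb E[\Psi_{k,j}(b)]=F_{k,j}(\mu_k-Z_kb)$ for a linear form $F_{k,j}$. For some $Q_{k,j}\in[e^{-L},e^L]$, this form equals $Q_{k,j}\,\kappa^{j\prime}y$ unless $j=(D,r)$ is truncated, in which case

$$
|F_{k,j}(y)-Q_{k,j}\,\kappa^{j\prime}y|\le C\delta_k^r\max_{w\in D}|y_w|.\tag{4.1}
$$

In particular, $|F_{k,j}(\alpha_k)|\le CB_{k,j}$. Moreover, $\mathbb V[\Psi_{k,j}(b)]\le C/I_{k,j}$ for all $b\in\mathbb B$.

*Proof.* Drop $k$, and treat an order-zero comparison as $D=\{w\}$, $r=1$. Put $u_w=\lambda_w/\varphi_w-1$, so that $|u_w|\le2\delta$, and let $y=\mu-Zb$. By independence,

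$$
\mathbb E[T_{w,S}(b)]=(1+u_w)\,y_w\prod_{s\in S}u_s .
$$

Summing over all $S\subseteq D\setminus\{w\}$ gives $Qy_w$, where $Q=\prod_{s\in D}(1+u_s)$. Every term removed by truncation has $|S|\ge r$. This proves the claims about the mean.

Write each factor in $T_{w,S}$ as its bounded mean plus a centered part. The centered part for arm $s$ has variance at most $C/\varphi_s$. Then $T_{w,S}-\mathbb E[T_{w,S}]$ is a bounded combination, over nonempty $S'\subseteq S\cup\{w\}$, of averages of products of the centered parts in $S'$. Two such products are uncorrelated unless they use the same set of units. The average for $S'$ therefore has variance at most $C/\prod_{s\in S'}\rho_s$. Since $1\le|S'|\le r$, this product is at least $I_j$. ∎

### 4.2 One Estimator for Every Seminorm

**Theorem 4.1 (Accuracy of the TPW Estimator).** For every design there is an estimator $\widehat\beta$ such that, under each law in $\mathcal P$, $\ \widehat\beta-\beta\in M\mathcal R$ for a random variable $M\ge0$ with $\mathbb E[M^2]\le C$.

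*Proof.* **Step 1: A norm.** Let $A\ge1$ be a constant chosen below. Put $(\widetilde I,\widetilde B)=(A^2I,B)$ for order-zero comparisons and $(\widetilde I,\widetilde B)=(I,AB)$ for all others. With $t_{k,j}(b)=\kappa^{j\prime}Z_kb$, define

$$
\widetilde\Phi(b)=\sum_{k,j}\widetilde I_{k,j}\big(|t_{k,j}(b)|-\widetilde B_{k,j}\big)_+^2,\qquad\widetilde{\mathcal R}=\{b\in\mathbb B:\widetilde\Phi(b)\le1\}.
$$

This set is compact, convex and symmetric, with zero in its interior. It is therefore the unit ball of a norm $|\cdot|_A$. Termwise comparison gives $\widetilde{\mathcal R}\subseteq A\mathcal R$.

**Step 2: An equation for each direction.** For $u\in\mathbb B$ with $\widetilde\Phi(u)=1$, set

$$
a_{k,j}=\widetilde I_{k,j}\big(|t_{k,j}(u)|-\widetilde B_{k,j}\big)_+,\qquad T=\sum a_{k,j}|t_{k,j}(u)|=1+\sum a_{k,j}\widetilde B_{k,j}.
$$

Then $\sum a_{k,j}^2/\widetilde I_{k,j}=1$. With $s_{k,j}=\mathrm{sgn}\,t_{k,j}(u)$, define

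$$
G_u(b)=\frac1T\sum a_{k,j}s_{k,j}\Psi_{k,j}(b),\qquad\Gamma_u(b)=\frac1T\sum a_{k,j}s_{k,j}F_{k,j}(Z_kb).
$$

Let $b\in\widetilde{\mathcal R}$. The bound $|t|\le(|t|-\widetilde B)_++\widetilde B$ and the Cauchy–Schwarz inequality give $\sum a_{k,j}|t_{k,j}(b)|\le T$. The errors (4.1) contribute to $T\,\Gamma_u(b)$ at most

$$
C\sum_k\sum_{j=(D,r)\text{ truncated}}a_{k,j}\Big[\Delta_k\delta_k^r+\sum_{w\in D}\big(|(Z_kb)_w|-\Delta_k\big)_+\Big]\le\frac{CT}A+\frac CA .
$$

The second term uses Cauchy–Schwarz, the inequality $I_{k,(D,r)}\le\rho_{w,k}$ for $w\in D$, and $A^2\sum_{k,w}\rho_{w,k}(|(Z_kb)_w|-\Delta_k)_+^2\le1$. The constants here do not depend on $A$. Fix $A$ so that the right side is at most $e^{-L}T/2$. Then

$$
\Gamma_u(u)\ge e^{-L}/2,\qquad|\Gamma_u(b)|\le2e^L|b|_A\quad\text{for all }b\in\mathbb R^d.\tag{4.2}
$$

**Step 3: Noise.** For $b\in\mathbb B$, Proposition 4.1 gives $|\mathbb E[G_u(b)]-\Gamma_u(\beta-b)|\le C$. Strata are independent and each has a bounded number of comparisons, so also $\mathbb V[G_u(b)]\le C\sum a_{k,j}^2/I_{k,j}\le C$.

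Choose $b_1,\dots,b_d\in\mathbb B$ maximizing the absolute determinant. By Cramer's rule, every point of $\mathbb B$ has coordinates in $[-1,1]$ in this basis. The function $G_u(b)-\Gamma_u(\beta-b)$ is affine in $b$, so its values at $0,b_1,\dots,b_d$ control it on $\mathbb B$. Hence

$$
\mathbb E\sup_{b\in\mathbb B}|G_u(b)-\Gamma_u(\beta-b)|^2\le C.\tag{4.3}
$$

**Step 4: The estimator.** Let $\mathcal U$ be an $(e^{-2L}/8)$-net of $\{u\in\mathbb B:\widetilde\Phi(u)=1\}$ in $|\cdot|_A$. By a volume bound it can be chosen with at most $(1+16e^{2L})^d$ points. Let $\widehat\beta$ solve the linear program

$$
\min_{b\in\mathbb B}\ \max_{u\in\mathcal U}|G_u(b)|,
$$

with $\widehat\beta=0$ if $\mathcal U$ is empty. Let $\mathcal E=\max_{u\in\mathcal U}\sup_{b\in\mathbb B}|G_u(b)-\Gamma_u(\beta-b)|$, an empty maximum being zero. By (4.3), $\mathbb E[\mathcal E^2]\le C$.

Suppose $M_0=|\beta-\widehat\beta|_A>2$. Then $u^*=(\beta-\widehat\beta)/M_0$ lies on the boundary of $\widetilde{\mathcal R}$ and in the interior of $\mathbb B$, so $\widetilde\Phi(u^*)=1$. By (4.2), its nearest net point $u$ has $\Gamma_u(u^*)\ge e^{-L}/4$. Consequently

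$$
\tfrac14e^{-L}M_0\le|G_u(\widehat\beta)|+\mathcal E\le\max_{u\in\mathcal U}|G_u(\beta)|+\mathcal E\le2\mathcal E .
$$

Taking $M=AM_0$ completes the proof. ∎

## 5 Finite-Sample Limits of Stable Probability Weighting

A change in the means can be mistaken for a stratum effect if the observed arms contain no circuit that detects it. The difficulty is that the required stratum effect depends on which arms are observed, whereas parameters must be chosen before treatments are drawn. I resolve this by making the stratum effects random and correlated with small perturbations of the scores. Each perturbation answers one question about the counts, at a cost of a factor $\delta$ in the size of the hidden change. To hide a change of size $\Delta\delta^{r-1}$, each likely assignment must therefore be recognized with $r-1$ questions.

### 5.1 Recognizing the Likely Assignments

For a count vector $n$, write $n(S)=\sum_{w\in S}n_w$, $|n|=n(\mathbb W)$ and $p^n=\prod_wp_w^{n_w}$.

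**Lemma 5.1 (Patterns).** Let $1\le r\le L$, $N\ge1$, $p\in(0,1]^L$ and $\eta\in[0,1)$, with $\eta>0$ if $N\ge r$. Let $V=\{n:|n|=N,\ p^n>\eta\}$. Call a set $S\subseteq\mathbb W$ *likely* if every $S'\subseteq S$ with $|S'|\le r$ has $|S'|\le N$ and $\prod_{w\in S'}p_w>\eta$.

There is a family of at most $L^L$ count vectors $m$, called *patterns*, each with $|m|<r$ and a set $J_m\supseteq\operatorname{supp}m$, such that:

1. Every $n\in V$ *matches* exactly one pattern, meaning that $n=m$ on $J_m$.
2. If $n\in V$ and $n\ge m$ coordinatewise, then $n(J_m)<r$.
3. Each set $S_m=\operatorname{supp}m\cup J_m^c$ is likely.
4. Some likely set $S_*$ satisfies $n(S_*^c)<r$ for all $n\in V$.
5. If $N\ge r$, every arm with $p_w=1$ lies in $S_*$ and outside every $J_m$.

*Proof.* If $N<r$, take the elements of $V$ as patterns, with $J_m=\mathbb W$ and $S_*=\emptyset$.

Let $N\ge r$. Give arm $w$ the cost $\omega_w=\log p_w/\log\eta\ge0$, so that $p^n>\eta$ means $\omega'n<1$. For $n\in V$, list the costs of its $N$ units as $g_1\ge g_2\ge\cdots$. Let $s$ be the smallest integer in $\{0,\dots,r-1\}$ with

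$$
g_1+\dots+g_s+(r-s)\,g_{s+1}<1.\tag{5.1}
$$

It exists because $s=r-1$ qualifies. Let $m$ count the arms of the first $s$ units, and put

$$
\tau=\frac{1-\omega'm}{r-s}>0,\qquad J_m=\{w:\omega_w\ge\tau\}.
$$

The patterns are all vectors $m$ obtained in this way.

Inequality (5.1) gives $g_{s+1}<\tau$. If $s\ge1$, its failure at $s-1$ gives $g_s\ge\tau$. Thus the first $s$ units are exactly those in $J_m$, and $n$ matches $m$. Any other element of $V$ that matches $m$ has the same $g_1,\dots,g_s$ and a next cost below $\tau$, so it generates the same pattern. This proves (1).

If $n\ge m$ and $n(J_m)\ge r$, then $\omega'n\ge\omega'm+(r-s)\tau=1$. This proves (2).

For $S'\subseteq S_m$ with $|S'|\le r$,

$$
\sum_{w\in S'}\omega_w\le|S'|\tau+\sum_wm_w(\omega_w-\tau)\le r\tau+\sum_wm_w(\omega_w-\tau)=1 .
$$

The first inequality is strict if $S'$ meets $J_m^c$. Otherwise $|S'|\le s<r$, and the second is strict. This proves (3). Finally, $S_*=\{w:\omega_w<1/r\}$ gives (4), and (5) holds because those arms have cost zero. ∎

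### 5.2 Hiding a Change in One Stratum

Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $\mathsf H$ is a metric that dominates total variation. Its square is jointly convex, subadditive over independent components, and at most the $\chi^2$ divergence.

In this subsection I fix a stratum and drop $k$. Potential outcomes are independent and take the values $y=\pm2$ with probabilities $(1+y\mu_w/4)/2$. A prior on $(\lambda,\mu)$ then induces a mixture law for the stratum's data.

**Proposition 5.1 (Indistinguishable Mixtures).** There is $c_0\in(0,1]$, depending only on $(L,\mathcal N)$, with the following property. For $\|t\|_\infty\le1$ and $0<c\le c_0$, there are two priors on $(\lambda,\mu)$, both satisfying Assumption 2.3, such that:

- under the first, $\mu\in\mathcal N$ and $\|\mu\|_\infty\le\Delta$;
- under the second, $\mu-ct\in\mathcal N$ and $\|\mu-ct\|_\infty\le\Delta$;
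- the mixture laws satisfy $\mathsf H^2\le Cc^2\,\Phi(t)$.

*Proof.* **Step 1: Splitting the change.** Put $h=\Phi(t)$. For each comparison let

$$
\bar\epsilon_j=\max\{x\in[0,1]:I_j(x-B_j)_+^2\le h\},
$$

so that $|\kappa^{j\prime}t|\le\bar\epsilon_j$. Go through the comparisons in increasing order of $\bar\epsilon_j$, keeping each whose vector is outside the span of those already kept. This yields a basis $\kappa^{j_1},\dots,\kappa^{j_L}$ of $\mathbb R^L$.

Expand $t=\sum_i\epsilon_iv_i$ in the dual basis, changing the signs of the $v_i$ so that $0\le\epsilon_i\le\bar\epsilon_{j_i}$. Only finitely many bases can occur, so $\|v_i\|_\infty\le C$. The vector of every comparison preceding $j_i$ is orthogonal to $v_i$. Each piece $(\epsilon,v)=(\epsilon_i,v_i)$ therefore satisfies

$$
I_j(\epsilon-B_j)_+^2\le h\qquad\text{whenever }\kappa^{j\prime}v\ne0.\tag{5.2}
$$

Discard the pieces with $\epsilon=0$.

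**Step 2: Reduction to one piece.** For each piece I construct a *block*. This is a random pair $(x,\xi)\in(0,\infty)^L\times\mathbb R^L$ with two possible laws, "off" and "on", which have these properties:

- The vector $x$ has the same marginal law under both, and $|\log x_w|\le\delta/(2L)$.
- The vector $\xi$ (when off) or $\xi-c\epsilon v$ (when on) lies in $\mathcal N$ and has sup norm at most $\Delta/(2L)$.

Given the blocks, let $\bar x$ be the coordinatewise product of their $x$'s, and set

$$
\mu=\sum_{\text{blocks}}\xi,\qquad\lambda_w=\frac{\varphi_w\bar x_w}{\varphi'\bar x}.
$$

Assumption 2.3 holds. For small $c_0$, also $\|\mu\|_\infty\le1$ whichever blocks are on. As the prior, take the product of the block laws, reweighted by $(\varphi'\bar x)^N$ and normalized. The two required priors have all blocks off and all blocks on.

The reweighting cancels the denominator of $\lambda$ in the likelihood. An assignment with counts $n$ has probability $\varphi^n\mathbb E[\bar x^n]/\mathbb E[(\varphi'\bar x)^N]$, where expectations use the product law. This does not depend on which blocks are on. Given the assignment, the blocks are independent, and each law is reweighted by its own $x^n$.

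By the triangle inequality, it suffices to show that switching on one block costs $\mathsf H^2\le Cc^2h$. By convexity, I may bound this cost conditionally on the assignment and the other blocks, and then average. In particular, consider a *deterministic* block, with $x=\mathbf 1$, $\xi=0$ when off, and $\xi=y$ when on. Its cost is at most

$$
C\sum_w\mathbb E[n_w]\,y_w^2\le C\sum_w\rho_wy_w^2.\tag{5.3}
$$

**Step 3: Pieces handled by deterministic blocks.** If $\epsilon>2\Delta$, take $y=c\epsilon v$. The order-zero cases of (5.2) give $\rho_w\epsilon^2\le4h$ on the support of $v$, so (5.3) suffices.

Otherwise, let $r$ be the largest integer in $\{1,\dots,L\}$ with

$$
\epsilon\le2\Delta\delta^{r-1},\tag{5.4}
$$

where $0^0=1$. Call a circuit *active* if $\kappa^{D\prime}v\ne0$. Let $\eta$ be the largest value of $I_{(D,\min\{r,|D|\})}$ over active circuits, or zero if there are none. By the maximality of $r$, each of these comparisons has bias allowance below $\epsilon/2$. Thus (5.2) gives $\eta\epsilon^2\le4h$, and it suffices to achieve

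$$
\mathsf H^2\le Cc^2\epsilon^2\eta.\tag{5.5}
$$

If $S$ contains no active circuit, let $z(S)\in\mathcal N$ be the bounded vector from Lemma 2.1 that equals $v$ on $S$.

Suppose that $\eta\ge1$, or that $\eta=0$ and $N\ge r$. Then $S=\{w:\rho_w>\eta\}$ contains no active circuit. In the first case, a circuit $D\subseteq S$ has $N\ge\sum_{w\in D}\rho_w>|D|$, and its information at every order is $\min_{w\in D}\rho_w>\eta$. In the second case, every circuit has positive information at order $\min\{r,|D|\}$. Take $y=c\epsilon(v-z(S))$. This is a valid block for small $c_0$, because $\epsilon\le2\Delta$, and (5.3) gives (5.5).

In all remaining cases, Lemma 5.1 applies with $p_w=\min\{1,\rho_w\}$. A likely set contains no active circuit, as one sees by taking $S'$ to be the $\min\{r,|D|\}$ rarest arms of a circuit $D$ inside it. Define

$$
v^*=v-z(S_*),\qquad z_m=z(S_m)-z(S_*)\in\mathcal N,\qquad\mathbb W_0=\{w:\rho_w\le L\}.
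$$

Then $v^*=0$ on $S_*$ and $z_m=v^*$ on $S_m$. All the sets $J_m$, and the supports of $v^*$ and the $z_m$, lie in $\mathbb W_0$. This follows from part (5) of the lemma if $N\ge r$, and from $\mathbb W_0=\mathbb W$ otherwise.

**Step 4: Perturbing the scores.** Attach to each pattern $m$ the following $r-1$ pairs $(J,l)$:

$$
(\{w\},l)\ \text{ for }w\in\mathbb W,\ 0\le l<m_w;\qquad(J_m,l)\ \text{ for }|m|<l<r.
$$

In each pair, $l$ and $m(J)$ are distinct integers in $[0,L)$. If $n\in V$ matches $m$, then $n(J)=m(J)$ for all of these pairs. If $n\in V$ does not match $m$, then $n(J)=l$ for one of them. Indeed, either some $n_w<m_w$, or $n\ge m$ and $|m|<n(J_m)<r$ by part (2).

Give every pair of every pattern an independent uniform sign $\sigma_{m,J,l}$. With $a=\delta/(2L^{L+2})$, put

$$
x_w=\exp\Big(a\sum_{m,J,l}\sigma_{m,J,l}\,\mathbb I\{w\in J\}\Big),\qquad
\chi_m=\prod_{(J,l)}\frac{\sigma_{m,J,l}-\tanh(al)}{\tanh(a\,m(J))-\tanh(al)} .
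$$

If $r=1$, there are no signs and $\chi_m=1$. If $r\ge2$, then $a>0$ by (5.4). There are at most $L^{L+1}$ signs, so $|\log x_w|\le\delta/(2L)$. Every denominator is at least $a/3$ in absolute value, so $|\chi_m|\le C/\delta^{r-1}$.

Let $\mathbb E_n$ denote expectation after reweighting the uniform signs by $x^n$. The signs remain independent, with means $\tanh(a\,n(J))$. Writing $\nu=n(\mathbb W_0)$, and using that $\tanh$ is 1-Lipschitz, I obtain

$$
\mathbb E_n[\chi_m]=\mathbb I\{n\text{ matches }m\}\ \text{ for }n\in V,\qquad|\mathbb E_n[\chi_m]|\le\big(3(\nu+L)\big)^L\ \text{ for all }n.\tag{5.6}
$$

**Step 5: Perturbing the means.** Let the variables $\zeta_m$ be independent of each other and of the signs, and uniform on $[-c_1\Delta,c_1\Delta]$. Choose the constant $c_1$ so that $\xi_0=\sum_m\zeta_mz_m$ has sup norm at most $\Delta/(4L)$. With $P_0,\dots,P_{L-1}$ the orthonormal polynomials of this uniform law, define

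$$
\ell=\sum_{s<L}\mathbb E\big[P_s(\zeta+c\epsilon)-P_s(\zeta)\big]\,P_s .
$$

For every polynomial $g$ of degree less than $L$,

$$
\mathbb E[\ell(\zeta)g(\zeta)]=\mathbb E[g(\zeta+c\epsilon)-g(\zeta)].\tag{5.7}
$$

In particular $\mathbb E[\ell(\zeta)]=0$. If $2c_0\le c_1$, rescaling to $[-1,1]$ gives $|\ell(\zeta)|\le Cc\epsilon/\Delta$. Define the block as follows.

- *On:* $(\sigma,\zeta)$ has the product law, and $\xi=\xi_0+c\epsilon v^*$.
- *Off:* $(\sigma,\zeta)$ has density $1+\sum_m\chi_m\ell(\zeta_m)$ relative to the product law, and $\xi=\xi_0$.

By (5.4), $|\sum_m\chi_m\ell(\zeta_m)|\le Cc$, so the density is positive for small $c_0$. It integrates to one and leaves the signs uniform, because $\ell$ has mean zero. When the block is on, $\xi-c\epsilon v=\xi_0-c\epsilon z(S_*)$ lies in $\mathcal N$ and has sup norm at most $\Delta/(2L)$ for small $c_0$. The requirements of Step 2 are met.

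**Step 6: Comparing the likelihoods.** Condition on an assignment with counts $n$ and on the other blocks, whose $\xi$'s sum to $\xi^-$. Outcomes in arms outside $\mathbb W_0$ do not depend on this block. Relative to fair signs, the remaining $\nu$ outcomes have likelihood

$$
f(\xi)=\prod_{i:\,W_i\in\mathbb W_0}\Big(1+\tfrac14Y_i\,(\xi^-+\xi)_{W_i}\Big).
$$

With the outcomes held fixed, the two conditional mixture likelihoods differ by

$$
f_{\rm on}-f_{\rm off}=\mathbb E\big[f(\xi_0+c\epsilon v^*)-f(\xi_0)\big]-\sum_m\mathbb E_n[\chi_m]\ \mathbb E\big[\ell(\zeta_m)f(\xi_0)\big].\tag{5.8}
$$

Suppose $n\in V$ matches $m$. By (5.6), only this pattern contributes to the sum. The support of $n$ lies in $S_m$, where $z_m=v^*$. Since $v^*$ vanishes on $S_*$, the degree of $f(\xi_0)$ in $\zeta_m$ is at most $n(S_*^c)<r\le L$. By (5.7), the sum equals $\mathbb E[f(\xi_0+c\epsilon z_m)-f(\xi_0)]$, which is the first term of (5.8). **The two conditional laws are therefore identical for every $n\in V$.**

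For any $n$, each factor of $f$ lies in $[1/2,3/2]$ at the arguments in (5.8) and on the segments between them. There $f$ has sup-norm Lipschitz constant at most $\nu(3/2)^\nu$. The first term of (5.8) is thus at most $C^{\nu+1}c\epsilon$ in absolute value. In each other term, subtract the value of $f$ at $\zeta_m=0$, which is allowed because $\ell$ has mean zero. The resulting factor $\Delta$ cancels the $1/\Delta$ in the bound on $\ell$. Together with (5.6), this gives $|f_{\rm on}-f_{\rm off}|\le C^{\nu+1}c\epsilon$. Since $f_{\rm on}\ge2^{-\nu}$, the conditional $\mathsf H^2$ is at most $C^{\nu+1}c^2\epsilon^2$.

Finally, the counts are a mixture of multinomials with $N\lambda_w\le e\rho_w\le eLp_w$ on $\mathbb W_0$. A given value of $(n_w)_{w\in\mathbb W_0}$ has probability at most $\prod_{w\in\mathbb W_0}(eLp_w)^{n_w}/n_w!$. For $n\notin V$, $\ \prod_{w\in\mathbb W_0}p_w^{n_w}=p^n\le\eta$. Hence

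$$
\mathsf H^2\le Cc^2\epsilon^2\eta\prod_{w\in\mathbb W_0}\sum_{s\ge0}\frac{(CeL)^s}{s!}\lesssim c^2\epsilon^2\eta ,
$$

which is (5.5). ∎

### 5.3 Minimax Risk and Its Consequences

**Theorem 5.1 (Minimax Risk for Every Design).** Under Assumptions 2.1–2.3, for every design and every seminorm $\|\cdot\|$ on $\mathbb R^d$,

$$
\inf_{\breve\beta}\ \sup_{\mathcal P}\ \mathbb E\|\breve\beta-\beta\|\ \asymp\ \sup_{b\in\mathcal R}\|b\|,
$$

where the infimum is over all estimators. The TPW estimator attains this order for all seminorms at once. For every $\pi\in\mathbb R^d$, the smallest worst-case expected length of an interval that covers $\pi'\beta$ with probability at least $0.95$ throughout $\mathcal P$ is of order $\sup_{b\in\mathcal R}|\pi'b|$. All constants depend only on $(L,d,\mathcal N)$.

*Proof.* The upper bounds follow from Theorem 4.1 and Markov's inequality.

For the lower bounds, fix $b\in\mathcal R$ and apply Proposition 5.1 independently in each stratum with $t=Z_kb$. This gives two mixtures of laws in $\mathcal P$, one with $\beta=0$ and one with $\beta=cb$. They satisfy

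$$
\mathsf H^2\le Cc^2\sum_k\Phi_k(Z_kb)\le Cc^2 .
$$

Fix $c$ so that their total variation distance is at most $1/4$. Since $\|\breve\beta\|+\|\breve\beta-cb\|\ge c\|b\|$, one of the two average risks is at least $3c\|b\|/8$. Under the first mixture, a valid interval contains both $0$ and $c\pi'b$ with probability at least $0.9-1/4$. Taking the supremum over $b$ proves both claims. ∎

The theorem covers the whole coefficient vector, the modeled effect in any one stratum, and any average of such effects.

**Corollary 5.1 (How Far the Product Weight Can Be Improved).** Under Assumptions 2.1–2.3 and 3.1, the minimax absolute error is of order (1.1). In particular:

1. If $\delta=0$, it is of order $\min\{1,I_1^{-1/2}\}$.
2. For fixed $\delta>0$, it tends to zero along a sequence of designs if and only if $I_q\to\infty$. No estimator improves on the worst-case risk of the complete-strata estimator by more than a factor $C/\delta^{q-1}$.
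3. If $N_k\le N<q$ for all $k$, it is at least of order $\delta^N$, even under strict overlap.

*Proof.* The order-zero terms vanish on $\mathbb B=[-1,1]$. With $B_r=\delta^r\,\mathbb I\{r<q\}$,

$$
\mathcal R=\Big\{b\in[-1,1]:\sum_{r\le q}I_r(|b|-B_r)_+^2\le1\Big\}.
$$

Let $\epsilon$ be the value of (1.1). Each term of the sum is at most one on $\mathcal R$, so $\mathcal R\subseteq[-\epsilon,\epsilon]$. Conversely, $I_r(\epsilon/q-B_r)_+^2\le q^{-2}$ for each $r$, so $\epsilon/q\in\mathcal R$. Theorem 5.1 now gives (1.1).

Part (1) holds because $I_r$ is nonincreasing in $r$. Part (2) follows from $\epsilon\ge\delta^{q-1}\min\{1,I_q^{-1/2}\}$ and Proposition 3.1. Part (3) holds because $I_r=0$ for $r>N$. ∎

**Remark 5.1.** If $q\le N_k\le\bar N$, then $I_q$ lies between $\sum_k\prod_{w\in D}\varphi_{w,k}$ and $\bar N^q$ times that sum. For fixed $\delta>0$, the product used by Karapakula (2023) is thus the information in a stratum, up to constants depending also on $\bar N$ and $\delta$.

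**Example 5.1 (Interaction of Two Rare Treatments).** Two treatments are taken independently, each with working probability $p\le1/2$, and their interaction is common to $K$ strata of four units. Then

$$
I_1\asymp Kp^2,\qquad I_2\asymp Kp^3,\qquad I_3\asymp I_4\asymp Kp^4 .
$$

Take $p=K^{-1/4}$ and $\delta=K^{-1/16}$. The bound for the order-one, doubly robust residual is $K^{-1/16}$. The bound for the complete-strata estimator does not tend to zero. The minimax rate is $K^{-1/8}$, and order two attains it. The gain comes from pairing a doubly treated unit with a singly treated one. Correcting each inverse score separately would instead require two doubly treated units in one stratum, and the expected number of such strata is bounded.

The last result identifies the models in which exact scores can help.

**Corollary 5.2 (The Value of Known Propensity Scores).** Let $\mathbf 1\in\mathcal N\ne\mathbb R^L$, $\Delta_k=1$ and $N_k\ge2$. Compare the minimax risks for $\delta_k\equiv0$ and $\delta_k\equiv1$.

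1. If $\mathcal N=\mathrm{span}(\mathbf 1)$, they are of the same order for every design and every seminorm.
2. Otherwise, there are designs with $d=1$ and $K$ strata of size $L$ for which the minimax absolute errors are of orders $K^{-1/4}$ and $1$, respectively.

*Proof.* For $\|t\|_\infty\le1$,

$$
\Phi_k(t)\asymp\sum_DI_{k,(D,1)}(\kappa^{D\prime}t)^2\ \text{ if }\delta_k=0,\qquad\Phi_k(t)=\sum_DI_{k,(D,|D|)}(\kappa^{D\prime}t)^2\ \text{ if }\delta_k=1 .
$$

The second sum never exceeds the first.

In case (1), the circuits are the pairs of arms. Let $w_0$ be the most frequent arm in the stratum, so that $\rho_{w_0}\ge2/L$ and $I_{(\{w,w_0\},2)}\gtrsim\rho_w$. The inequality

$$
\min\{\rho_w,\rho_s\}(t_w-t_s)^2\le2\rho_w(t_w-t_{w_0})^2+2\rho_s(t_s-t_{w_0})^2
$$

shows that the two sums are comparable. So are the two resolution sets.

In case (2), choose an arm $w_1$ that belongs to a circuit. Some $w_0\ne w_1$ is such that $\{w_0,w_1\}$ is not a circuit, since otherwise the coordinate $w_1$ would determine each element of $\mathcal N$. No singleton is a circuit, because $\mathbf 1\in\mathcal N$. Every circuit containing $w_1$ therefore has at least two arms other than $w_0$.

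Take $Z_k=\mathbf e_{w_1}$ and $\varphi_{w,k}=K^{-1/2}/L$ for $w\ne w_0$. Then $\sum_k\Phi_k(Z_kb)$ is of order $K^{1/2}b^2$ when the scores are known, and it is at most $Cb^2$ when $\delta_k=1$. Theorem 5.1 gives the two rates. ∎
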